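# The price of monotone residuals in the proximal point method

Claude

*Autonomous unpublished manuscript*

**Abstract** The residual of the *proximal point method* (PPM) never increases, but its worst-case decay is only of order $N^{-1/2}$. Accelerated methods reach the order $N^{-1}$ and lose this monotonicity. We show that the loss is unavoidable. We consider all deterministic methods that make $N$ resolvent evaluations with proximal parameters at most one, with arbitrary memory and adaptivity, and whose residual is nonincreasing from each evaluation to the next on every solvable maximal monotone inclusion. In every dimension $n\ge3$, the worst-case residual of such a method is at least one half of that of the PPM. A method with prescribed horizon attains the factor one half as $N\to\infty$. If the residual may grow by a factor $1+\delta$ per evaluation, where $0\le\delta\le1$, then the optimal rate in dimension $n\ge N\ge2$ is of order $(N+\delta N^2)^{-1/2}$.

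## 1. Introduction

Consider the problem

$$\text{find } x^*\in\mathbb R^n \text{ such that } 0\in T(x^*),\tag{1}$$

where $T$ is maximal monotone and has a zero. Write $J_{\lambda T}=(I+\lambda T)^{-1}$, and let $R=\operatorname{dist}(x^0,T^{-1}(0))$ for a starting point $x^0$. A *method* is a deterministic rule that uses $x^0$ and all previous answers to select a point $\bar x^k\in\mathbb R^n$ and a parameter $\lambda_k\in(0,1]$. It then receives the answer

$$x^{k+1}=J_{\lambda_kT}(\bar x^k),\qquad u^{k+1}=\frac{\bar x^k-x^{k+1}}{\lambda_k}\in T(x^{k+1}).\tag{2}$$

The first query is $\bar x^0=x^0$, and the *residual* after $k$ queries is $r_k=\|u^k\|$. Any other upper bound on $\lambda_k$ reduces to this setting by scaling $T$.

The PPM [16] takes $\bar x^k=x^k$ and $\lambda_k=1$. Its iterates never move away from a solution, and its residuals never increase [5]. Gu and Yang [8] proved the bound

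$$r_N\le\gamma_NR,\qquad \gamma_N^2:=\frac1N\Big(1-\frac1N\Big)^{N-1}\sim\frac1{eN},\tag{3}$$

which is sharp for $n\ge2$.

Inertia was introduced to make the PPM faster [1]. Mu and Peng [14] observed that it destroys some of the good properties of the PPM, and recovered part of them by alternating inertial and plain steps; see also [9]. They asked how to choose the extrapolation adaptively so as to be substantially faster than the PPM. Their scheme has nonincreasing residuals for every admissible choice of its parameters (Lemma 1 below).

It has since been shown that Halpern's iteration achieves $r_N\le R/N$ [11, 12], and that this is optimal for $\lambda_k\equiv1$ in high dimension [15]. Its residuals can increase, however. Extrapolation schemes of Anderson type likewise evaluate trial points that may have to be rejected. This leaves open whether some adaptive rule can accelerate the PPM without ever making the residual worse.

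We say that a method has *tolerances* $\{\delta_k\}\subset[0,1]$ if

$$r_{k+1}\le(1+\delta_k)r_k\qquad(1\le k<N)\tag{4}$$

for every solvable problem (1) and every $x^0$. It has *monotone residuals* if $\delta_k\equiv0$. Condition (4) applies to all evaluations, including trial points. The method may depend on $N$, and no linear span condition is imposed. We prove the following.

* For $n\ge3$, no method with monotone residuals has a worst-case ratio $r_N/R$ below $\gamma_N/2$ (Theorem 1).
* For each horizon $N$, some method with monotone residuals has worst-case ratio at most $(1+O(N^{-1/30}))\gamma_N/2$ (Theorem 2). Thus the best possible worst-case saving over the PPM is asymptotically a factor of four in the number of evaluations.
* For $n\ge N\ge2$, tolerances $\{\delta_k\}$ allow no rate better than a constant times $[N(1+\sum_{k<N}\delta_k)]^{-1/2}$ (Theorem 3). In particular, summable tolerances do not improve the order. For constant tolerances this bound is attained up to an absolute factor (Theorem 4).

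The closest earlier work that we know is that of Jia, Shehu and Yao [10, Proposition 7.2]. They show that past answers cannot certify a residual at a new point below its distance to a convex set containing the earlier resolvent values, and they use this to motivate safeguarding. Our lower bounds also compare operators that the past answers do not distinguish. We are not aware of an earlier determination of the best rate under (4).

## 2. Features of methods with monotone residuals

We begin with the standard relaxed steps

$$\bar x^k=x^k-\alpha_k\lambda_ku^k,\qquad \alpha_k\in[-1,1].\tag{5}$$

**Lemma 1** (Relaxed steps). *A step (5) satisfies $r_{k+1}\le r_k$. If equality holds, then $\langle u^{k+1}-u^k,x^{k+1}-x^k\rangle=0$.*

*Proof.* Since $x^{k+1}-x^k=-\lambda_k(u^{k+1}+\alpha_ku^k)$, monotonicity gives

$$0\le\frac{2}{\lambda_k}\langle u^{k+1}-u^k,x^{k+1}-x^k\rangle=(1+\alpha_k)(r_k^2-r_{k+1}^2)-(1-\alpha_k)\|u^{k+1}-u^k\|^2 .$$

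Both assertions follow; for $\alpha_k=-1$ we get $u^{k+1}=u^k$. □

For $\lambda_k\equiv1$, a plain step gives $x^k-x^{k-1}=-u^k$. Hence the alternating inertial PPM of [14], with inertia in $[0,1]$, consists of steps (5).

All our hard instances have the following form. Identify $\mathbb R^n$ with $\mathbb C\times\mathbb R^{n-2}$, and put

$$T(z,z')=\Big(\frac{z}{C+\mathrm i\theta},\,0\Big),\qquad x^0=(R,0),\tag{6}$$

where $C\ge0$, $\theta\in\mathbb R$ and $C+\mathrm i\theta\ne0$. This operator is linear and satisfies $\langle Tx,x\rangle=C\|Tx\|^2$. For the first query and for a step (5), respectively,

$$r_1^2=\frac{R^2}{(C+\lambda_0)^2+\theta^2},\qquad r_{k+1}^2=\frac{(C-\alpha_k\lambda_k)^2+\theta^2}{(C+\lambda_k)^2+\theta^2}\,r_k^2.\tag{7}$$

**Example 1** (Adaptive relaxation alone gains nothing). Take $C=0$ and $\theta^2=N-1>0$. By (7), every sequence of steps (5), however chosen, gives $r_N\ge\gamma_NR$.

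**Example 2** (Halpern's iteration violates (4)). Let $T$ be the normal cone of $\{0\}\subset\mathbb R$, so that $J_T=0$. Started at $1$, the iteration (21) below queries $1,0,1/3$. These numbers are also its residuals.

A method with memory can do more than (5). The next lemma restricts what it can do. For a probability vector $w\in\mathbb R^k$, write

$$\hat x=\sum_{i=1}^kw_ix^i,\qquad \hat u=\sum_{i=1}^kw_iu^i,\qquad S=\sum_{i=1}^kw_i\langle u^i-\hat u,x^i-\hat x\rangle\ge0 .$$

These are the quantities in the transportation formula for enlargements [6]. The proof uses a hidden convexity argument for intersections of balls, of the kind found in [4].

**Lemma 2** (Form of an admissible query). *Run a method satisfying (4) on a solvable problem, and fix $1\le k<N$. Suppose that $k\le n$, or that all $x^i,u^i$ with $1\le i\le k$ lie in a proper linear subspace. Then there are a probability vector $w$, a number $\alpha\in[-1,1]$ and a vector $d$ such that*

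$$\bar x^k=\hat x+\lambda_k(d-\alpha\hat u),\qquad \|\hat u\|^2+\|d\|^2+S/\lambda_k\le(1+\delta_k)^2r_k^2.\tag{8}$$

*Proof.* Put $y=\bar x^k$, $\lambda=\lambda_k$, $s=(1+\delta_k)r_k$, and

$$q_i(u)=\langle u-u^i,\;y-\lambda u-x^i\rangle\qquad(1\le i\le k).$$

Suppose that $q_i(u)\ge0$ for all $i$. Then the pairs $(x^i,u^i)$ and $(y-\lambda u,u)$ form a monotone set. Extend it to a maximal monotone operator, and add the normal cone of a large closed ball whose interior contains the points $x^i$ and $y-\lambda u$. The sum is maximal monotone with bounded domain, so it has a zero [3]. On this operator the method makes the same first $k+1$ queries and obtains $r_{k+1}=\|u\|$. Therefore $\|u\|\le s$.

We have $q_i(u)=-\lambda\|u\|^2+\langle u,c_i\rangle+\text{const}$, where $c_i=y-x^i+\lambda u^i$. Under either hypothesis, some unit vector $\nu$ is orthogonal to all $c_i-c_1$. Choose its sign so that $\langle\nu,c_i\rangle\ge0$. On the convex set

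$$\{(p,\sigma):p\perp\nu,\ \sigma\ge\|p\|^2,\ \sigma>s^2\},$$

the functions $q_i\big(p+\sqrt{\sigma-\|p\|^2}\,\nu\big)$ are concave and are nowhere all positive. By the theorem of the alternative for concave functions [7], a convex combination of them is nonpositive on this set. If $\langle u,\nu\rangle<0$, reflecting $u$ in $\nu^\perp$ does not decrease any $q_i$. Hence there is $w$ with

$$\sum_iw_iq_i(u)\le0\quad\text{whenever }\|u\|>s.$$

Put $v=(y-\hat x)/\lambda$, $c=(v+\hat u)/2$, $A=\|c\|$ and $A'=\|v-\hat u\|/2$. Expanding gives

$$\sum_iw_iq_i(u)=\lambda\big(\varrho^2-\|u-c\|^2\big),\qquad \varrho=\sqrt{A'^2+S/\lambda} .$$

If $\varrho>0$, it follows that $A+\varrho\le s$. If $\varrho=0$, then the actual answer $u^{k+1}$, which satisfies all $q_i\ge0$, equals $c$, and the same conclusion holds. With $a=A+A'\ge\|\hat u\|$, we obtain $a^2+S/\lambda\le s^2$.

Finally, set $\alpha=(A'-A)/a$, with $\alpha=0$ if $a=0$, and let $d=v+\alpha\hat u$. The identities $\langle v,\hat u\rangle=-\alpha a^2$ and $\|v\|^2+\|\hat u\|^2=(1+\alpha^2)a^2$ give

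$$\|d\|^2=(1-\alpha^2)(a^2-\|\hat u\|^2)\le a^2-\|\hat u\|^2 .$$

This proves (8). □

Suppose that $T:\mathbb R^n\to\mathbb R^n$ is *$C$-cocoercive*, that is, $\langle Tx-Tx',x-x'\rangle\ge C\|Tx-Tx'\|^2$. Put

$$Q=\sum_iw_i\|u^i-\hat u\|^2=\sum_iw_ir_i^2-\|\hat u\|^2.$$

Then $S\ge CQ$. Since $\lambda_k\le1$, (8) implies

$$\sum_iw_ir_i^2+(C-1)Q+\|d\|^2\le(1+\delta_k)^2r_k^2.\tag{9}$$

**Theorem 1** (Rigidity and lower bound). *Consider a method with monotone residuals.*

*(i) Let $T$ be $C$-cocoercive with $C>1$ and have a zero. Let $V$ be a linear subspace such that $x^0\in V$, $T(V)\subset V$, and $T$ is injective on $V$. If $V\ne\mathbb R^n$ or $n\ge N$, then every query $\bar x^k$, $1\le k<N$, has the form (5).*

*(ii) If $n\ge3$ and $N\ge2$, then for every $R>0$ the supremum of $r_N$ over the linear problems (6) is at least $\gamma_NR/2$.*

*Proof.* (i) The resolvents of $T$ preserve $V$, because $T|_V$ is maximal monotone on $V$. We argue by induction. Along with (5), we show that the first $k$ answers lie in $V$, and that $r_i=r_k$ with $i\le k$ implies $(x^i,u^i)=(x^k,u^k)$. Both statements are clear for $k=1$.

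Assume them for $k$, so that Lemma 2 applies. Since $r_i\ge r_k$ for $i\le k$, inequality (9) forces $d=0$, and it forces $r_i=r_k$ whenever $w_i>0$. Thus $(\hat x,\hat u)=(x^k,u^k)$, which gives (5), and the next answer lies in $V$. If $r_{k+1}=r_k$, then Lemma 1 and cocoercivity give $u^{k+1}=u^k$, and injectivity gives $x^{k+1}=x^k$. This completes the induction.

(ii) Apply (i) to (6) with $C>1$ and $V=\mathbb C\times\{0\}$. By (7),

$$r_N^2\ge\frac{\big((C-1)^2+\theta^2\big)^{N-1}}{\big((C+1)^2+\theta^2\big)^N}R^2 .$$

Take $\theta^2=4(N-1)$ and let $C\downarrow1$. The right side tends to $\gamma_N^2R^2/4$. □

We add two remarks.

(i) The obstruction also limits linear rates. Take $C=2$ and $\kappa=|2+\mathrm i\theta|\ge3$ in (6), with $n\ge3$. This operator satisfies $\operatorname{dist}(x,T^{-1}(0))=\kappa\|Tx\|$. Nevertheless, every method with monotone residuals has $r_{k+1}^2\ge(1-8/\kappa^2)r_k^2$ at every step. In particular, no such method converges superlinearly on this linear problem.

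(ii) The lower bounds for a fixed instance (6) hold almost surely for randomized methods that satisfy (4) almost surely on each problem. To see this, consider the monotone sets $\operatorname{gph}(T|_O)\cup(O'\times\{u\})$, where $O$ is a finite union of rational open balls, $O'$ is a rational open ball, and $u$ is rational. Fix a solvable maximal extension of each. Almost every random seed satisfies (4) on $T$ and on these countably many operators. A vector $u$ with $\|u\|>s$ and all $q_i(u)>0$ could be taken rational, and it would produce a violation on one of them. The rest of the proof of Lemma 2 needs only the absence of such $u$ and (4) on $T$.

## 3. A PPM with adaptive midpoint steps

We now show that the factor $1/2$ is asymptotically attainable. Let $\lambda_k\equiv1$ and $U=2J_T-I$. The map $U$ is nonexpansive, its fixed points are the solutions of (1), and a query at $y$ has residual $\|y-Uy\|/2$. The step $y\mapsto Uy$ is (5) with $\alpha_k=1$.

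If $U$ were firmly nonexpansive, applying (3) to $U$ would give the bound $\gamma_NR/2$. Our method iterates $U$, and moves to a midpoint when the orbit shows a substantial failure of firm nonexpansiveness. Such a move is justified by an inequality familiar from nonlinear ergodic theory [2].

**Lemma 3** (Residual at a midpoint). *Let $W$ be nonexpansive and $z=(Wy+Wy')/2$. Then*

$$4\|z-Wz\|^2\le\|(y-Wy)+(y'-Wy')\|^2+\|y-y'\|^2-\|Wy-Wy'\|^2 .$$

*Proof.* Add $\|Wz-Wy\|^2\le\|z-y\|^2$ and $\|Wz-Wy'\|^2\le\|z-y'\|^2$, and apply the parallelogram identity to both sides. □

Given the horizon $N$, set

$$\varepsilon=N^{-1/30},\qquad L=\lceil\varepsilon^{-2}\sqrt N\rceil,\qquad B=L\lceil\varepsilon^{-2}\rceil .$$

**Algorithm A.** Take $\lceil\varepsilon N\rceil$ PPM steps, then $L$ steps $y\mapsto Uy$, and call the result $z_0$. For $b=0,1,\dots$, perform the following block, stopping once $N$ queries have been made in total.

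1. Put $y_0=z_b$. For $0\le i<B$, compute $y_{i+1}=Uy_i$ and $a_i=y_i-y_{i+1}$.
2. Look for indices $L\le i<j<B$ such that
$$\|a_i+a_j\|^2+\|y_i-y_j\|^2-\|y_{i+1}-y_{j+1}\|^2\le4(1-\varepsilon^5)\|a_{B-1}\|^2,\tag{10}$$
$$\|y_0-y_{j-i}\|^2-\|y_{i+1}-y_{j+1}\|^2\le4B\|a_0\|^2.\tag{11}$$
3. If such a pair exists, take the lexicographically first one and put $z_{b+1}=(y_{i+1}+y_{j+1})/2$. We call this a *midpoint block*. Otherwise put $z_{b+1}=y_B$.

**Theorem 2** (Monotonicity and convergence rate). *For every solvable problem (1), Algorithm A has the following properties.*

*(i) Its residuals are nonincreasing, and $\|z_{b+1}-x^*\|\le\|z_b-x^*\|$ for every $x^*\in T^{-1}(0)$.*

*(ii) With an absolute implied constant,*

$$r_N^2\le\big(1+O(N^{-1/30})\big)\frac{R^2}{4eN}.$$

*Proof.* (i) Lemma 1 covers all steps except the moves to midpoints. Those are covered by (10) and Lemma 3 with $W=U$. Moreover, $z_{b+1}$ is a convex combination of points in the $U$-orbit of $z_b$, which gives the second assertion.

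(ii) Since $r_N\le r_1\le R$, we may assume that $N$ is large and $R>0$. After translation and scaling, $0$ is a solution and $\|x^0\|=R=1$. All query points and their $U$-orbits then lie in the unit ball.

Write $D_l(y)=\|y-U^ly\|^2$. This quantity is nonincreasing along each orbit, and $D_l\le l^2D_1$. Define

$$\rho_b=D_1(z_b),\qquad \bar\rho=\frac4{\varepsilon N},\qquad \tau=\frac BN=O(\varepsilon^{11}),\qquad M=\Big\lfloor\frac{N-1-\lceil\varepsilon N\rceil-L}{B}\Big\rfloor .$$

The point $z_M$ is queried, and $1-O(\varepsilon)\le M\tau\le1$. By (i) and (3),

$$4r_N^2\le\rho_M\le\dots\le\rho_0\le\bar\rho .$$

We must show that $N\rho_M\le1/e+O(\varepsilon)$, so we may assume $N\rho_M\ge1/e$. A midpoint block has $\rho_{b+1}\le(1-\varepsilon^5)\rho_b$. Hence at most $\varepsilon^{-5}\log(4e/\varepsilon)=O(\varepsilon^{-6})$ of the first $M$ blocks are midpoint blocks.

*Step 1: an inequality for every lag.* We claim that there are numbers $\xi_b\ge0$ with $\sum_{b<M}\xi_b=O(\varepsilon^4)$ such that, for $b<M$ and $1\le l\le L$,

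$$D_l(z_b)-D_l(z_{b+1})\ge\sum_{i=L}^{B-1-l}\|a_i-a_{i+l}\|^2-\xi_b.\tag{12}$$

Note that the sum on the right is at most $4B\rho_b$.

In a midpoint block, apply Lemma 3 with $W=U^l$ to the points $y_{i+1-l}$ and $y_{j+1-l}$. Their distance is at most $\|y_0-y_{j-i}\|$. Thus (11) gives $D_l(z_{b+1})\le D_l(z_b)+B\bar\rho$, and we can take $\xi_b=5B\bar\rho$.

In any other block, the left side of (12) is $D_l(y_0)-D_l(y_B)$. If this exceeds $4B\rho_b$, there is nothing to prove. Otherwise (11) holds for every pair $(i,i+l)$ in the sum, so (10) fails for each of them. By the parallelogram identity and $\|a_{B-1}\|^2\ge\rho_{b+1}$,

$$D_l(y_i)-D_l(y_{i+1})\ge\|a_i-a_{i+l}\|^2-4\rho_b+4(1-\varepsilon^5)\rho_{b+1}.$$

Summing over $i$ proves (12) with $\xi_b=4B(\rho_b-\rho_{b+1}+\varepsilon^5\bar\rho)$.

Since $B\bar\rho=O(\varepsilon^{10})$, the total of all the $\xi_b$ is at most $O(\varepsilon^{-6})B\bar\rho+4N\varepsilon^5\bar\rho=O(\varepsilon^4)$.

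*Step 2: decay of the variance of the orbit.* The variance of $p$ vectors $v_i$ is their mean squared distance from their mean. It equals $p^{-2}\sum_{i<j}\|v_i-v_j\|^2$. For $2\le p\le L$, put

$$F_p(y)=p^{-2}\sum_{l=1}^{p-1}(p-l)D_l(y).$$

Multiply (12) by $(p-l)/p^2$ and sum over $l<p$. A pair of indices at distance $l$ belongs to at most $p-l$ windows of length $p$. The resulting double sum therefore dominates the sum of the variances of $a_k,\dots,a_{k+p-1}$ over $L\le k<B-L$. Each such window has mean $(y_k-y_{k+p})/p$, so its variance is at least $\rho_{b+1}-D_p(z_b)/p^2$. Consequently,

$$F_p(z_b)-F_p(z_{b+1})\ge(B-2L)\Big(\rho_{b+1}-\frac{D_p(z_b)}{p^2}\Big)-\xi_b.\tag{13}$$

Set

$$m=\lceil\varepsilon^{3/2}\sqrt N\rceil,\qquad E_b=F_L(z_b),\qquad X_b=\frac{N D_m(z_b)}{m^2}\le N\rho_b\le\frac4\varepsilon .$$

The number $E_b$ bounds from above the variance of any $L$ consecutive points of the orbit of $z_b$. Also, $E_0$ is at most the variance of the $L$ orbit points preceding $z_0$, so $E_0\le1$. Using (13) with $p=L$, together with $D_L\le4$ and $L/B\le\varepsilon^2$, we get

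$$E_{b+1}+\tau X_{b+1}\le E_b+O(\tau\varepsilon+\xi_b).\tag{14}$$

*Step 3: decay of the averaged speed.* We next show that

$$(1+2\tau)X_{b+1}\le X_b+\tau E_b+O(\tau\varepsilon+\varepsilon^{-3}\xi_b).\tag{15}$$

Let $s_i$ be the mean of $y_i,\dots,y_{i+m-1}$, and let $h_i=s_i-s_{i+1}=(y_i-y_{i+m})/m$. Inequality (12) with $l=m$ gives

$$X_b-X_{b+1}\ge N\sum_{i=L}^{B-1-m}\|h_{i+1}-h_i\|^2-\varepsilon^{-3}\xi_b.\tag{16}$$

In a midpoint block, $2\tau X_{b+1}\le2B\bar\rho\le\xi_b$, so (15) follows at once.

In any other block, $X_{b+1}/N\le\|h_i\|^2\le\bar\rho$ for $i\le B$. Fix $k\in\{L,2L,\dots,B-L\}$, and let $c$ be the mean of $y_k,\dots,y_{k+L-1}$. Then

$$\begin{aligned}N\|h_{i+1}-h_i\|^2&\ge2\langle h_{i+1}-h_i,s_{i+1}-c\rangle-\frac{\|s_{i+1}-c\|^2}{N}\\&=2\|h_i\|^2+2\langle h_{i+1},s_{i+1}-c\rangle-2\langle h_i,s_i-c\rangle-\frac{\|s_{i+1}-c\|^2}{N}.\end{aligned}$$

Sum over $k\le i<k+L-m$. The inner product terms telescope to a quantity of absolute value at most $8\sqrt{\bar\rho}$. By convexity,

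$$\sum_{i=k}^{k+L-m-1}\|s_{i+1}-c\|^2\le\sum_{j=k}^{k+L-1}\|y_j-c\|^2\le LE_b.$$

These indices therefore contribute to the first term on the right of (16) at least

$$\frac{2(L-m)X_{b+1}-LE_b}{N}-8\sqrt{\bar\rho}\ \ge\ \frac LN\big(2X_{b+1}-E_b-O(\varepsilon)\big).$$

Here we used $m/L=O(\varepsilon^{7/2})$ and $N\sqrt{\bar\rho}/L=O(\varepsilon^{3/2})$. Adding over the $B/L-1$ values of $k$, and using $LX_{b+1}/N=O(\tau\varepsilon)$, proves (15).

*Step 4: conclusion.* Put $t_b=b\tau$ and $P_b=t_bX_b+(1-t_b)E_b$. For $b<M$, multiply (15) by $t_b$ and (14) by $1-t_b-t_b\tau\ge0$, and add. The right side is $P_b+O(\tau\varepsilon+\varepsilon^{-3}\xi_b)$. The left side equals

$$(1+\tau)P_{b+1}-\tau^2(1+t_b)X_{b+1}+\tau^2E_{b+1}.$$

Since $\tau^2X_{b+1}=O(\tau\varepsilon)$, we obtain

$$(1+\tau)P_{b+1}\le P_b+O(\tau\varepsilon+\varepsilon^{-3}\xi_b).$$

The errors sum to $O(\varepsilon)$, and $P_0\le1$. Hence, for $b\le M$,

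$$P_b\le(1+\tau)^{-b}+O(\varepsilon)=e^{-t_b}+O(\varepsilon).$$

Let $K=\lceil\varepsilon/\tau\rceil$. For $M-K\le b<M$ we have $t_b=1-O(\varepsilon)$, and so $X_b\le1/e+O(\varepsilon)$. Summing (13) with $p=m$ over these blocks gives

$$\frac{K(B-2L)}N\Big(N\rho_M-\frac1e-O(\varepsilon)\Big)\le F_m(z_{M-K})+\sum_{b<M}\xi_b\le m^2\bar\rho+O(\varepsilon^4)=O(\varepsilon^2).$$

The factor $K(B-2L)/N$ is at least $\varepsilon/2$. Thus $N\rho_M\le1/e+O(\varepsilon)$, as required. □

**Corollary 1** (Asymptotically exact optimal rate). *Let $n\ge3$ and $N\ge2$. Let $\mathcal R_N$ be the infimum, over methods with monotone residuals, of the supremum of $r_N/R$ over solvable problems with $R>0$. Then*

$$\frac{\gamma_N}2\le\mathcal R_N\le\big(1+O(N^{-1/30})\big)\frac{\gamma_N}2,\qquad\text{and so}\qquad\mathcal R_N\sim\frac1{2\sqrt{eN}}.$$

*Proof.* Combine Theorems 1 and 2 with $\gamma_N^2\ge1/(eN)$. □

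## 4. Methods with nearly monotone residuals

We now determine how much growth of the residual must be tolerated to obtain a better order.

**Theorem 3** (Lower bound under tolerances). *Let $n\ge N\ge2$, $\delta_k\in[0,1]$ and $\Gamma=1+\sum_{k=1}^{N-1}\delta_k$. For every $R>0$ there is a problem (6) on which every method with tolerances $\{\delta_k\}$ satisfies*

$$\min_{1\le k\le N}r_k\ge\frac{R}{73\sqrt{N\Gamma}}.\tag{17}$$

*Proof.* Set $C=1+24\Gamma\le25\Gamma$ and $\omega=1/(50\sqrt{N\Gamma})$. Since $\Gamma\le N$, we have $C\omega\le1$, so we can choose $\theta$ with $|C+\mathrm i\theta|=1/\omega$. By (7),

$$r_1\ge\frac R{1+1/\omega}\ge \frac{R}{51\sqrt{N\Gamma}}.$$

It suffices to prove $r_k^2\ge r_1^2/2$ for all $k\le N$. We measure lengths in units of $r_1$.

Lemma 2 applies at every step. Writing $d_1$ for the complex component of $d$, the next answer is

$$u^{k+1}=\frac{(C-\alpha\lambda_k+\mathrm i\theta)\,\hat u+\lambda_kd_1}{C+\lambda_k+\mathrm i\theta}.$$

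The coefficient of $\hat u$ has squared modulus in $[1-4C\omega^2,1]$, and the coefficient of $d_1$ has modulus at most $\omega$. Therefore

$$r_{k+1}\le\|\hat u\|+\omega\|d\|,\qquad r_{k+1}^2\ge(1-4C\omega^2)\|\hat u\|^2-2\omega\|\hat u\|\|d\|.\tag{18}$$

We first bound the residuals from above. Let $\mu_k=\max_{i\le k}r_i$, so that $\|\hat u\|\le\mu_k$. By (8),

$$\|d\|\le\sqrt{\mu_k^2-\|\hat u\|^2}+\sqrt{3\delta_k}\,\mu_k.$$

Thus (18) gives $\mu_{k+1}\le\big(\sqrt{1+\omega^2}+\omega\sqrt{3\delta_k}\big)\mu_k$. It follows that

$$\mu_N\le\exp\big(N\omega^2/2+\omega\sqrt{3N\Gamma}\big)<\sqrt2.$$

In particular,

$$r_{k+1}^2\le(1+\delta_k)^2r_k^2\le r_k^2+6\delta_k.\tag{19}$$

Call an index a *record* if its residual is smaller than all earlier ones; the index $1$ is a record. Let $j<k+1$ be consecutive records, and put $\beta=\delta_j+\dots+\delta_k$. By (19), the right side of (9) is at most $r_j^2+6\beta$. Also $r_i\ge r_j$ for all $i\le k$. Hence

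$$(C-1)Q+\|d\|^2\le6\beta,\qquad r_j^2-Q\le\|\hat u\|^2\le2 .$$

Substituting into (18) gives

$$r_j^2-r_{k+1}^2\le\frac{6\beta}{C-1}+8C\omega^2+7\omega\sqrt\beta.\tag{20}$$

There are at most $N$ pairs of consecutive records, and their values of $\beta$ sum to at most $\Gamma$. Summing (20), we find

$$1-\min_{k\le N}r_k^2\le\frac{6\Gamma}{C-1}+8NC\omega^2+7\omega\sqrt{N\Gamma}\le0.25+0.08+0.14<\frac12 .\qquad\square$$

For constant tolerances, (17) is matched by a restarted Halpern iteration. Restarting when the residual has fallen by a prescribed factor is a known device; see Lu and Yang [13]. Here that factor may be arbitrarily close to one, and the point is the dependence of the rate on it.

**Algorithm B.** Fix $\delta\in[0,1]$, query $x^0$, and take it as the first anchor. In a stage with anchor $y_0$, write $g_k=y_k-J_Ty_k$ and query

$$y_{k+1}=\frac1{k+2}\,y_0+\frac{k+1}{k+2}\,Uy_k,\qquad k=0,1,\dots\tag{21}$$

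As soon as $(1+\delta)\|g_{k+1}\|\le\|g_0\|$, start a new stage with anchor $y_{k+1}$, reusing its answer.

For $\delta=0$ this is the PPM. The algorithm needs neither $N$ nor $R$.

**Theorem 4** (Near monotonicity and convergence rate). *For every solvable problem (1), Algorithm B has the following properties.*

*(i) $r_{k+1}\le(1+\delta)\min_{i\le k}r_i$ for all $k\ge1$, and the distance from the anchors to each solution is nonincreasing.*

*(ii) For every $N\ge1$,*

$$r_N\le\frac{19R}{\sqrt{N+\delta N^2}}.$$

*Proof.* (i) Within a stage put $v_k=y_0-y_k$. Then $v_k+2g_k=y_0-Uy_k$ and $v_{k+1}=\frac{k+1}{k+2}(v_k+2g_k)$. Since $\|y_0-Uy_k\|\le2\|g_0\|+\|v_k\|$, induction gives $\|v_k\|\le k\|g_0\|$.

Next, we have

$$y_{k+1}-y_k=\frac{v_{k+1}}{k+1}-2g_k=\frac{v_k-2(k+1)g_k}{k+2}.$$

Insert these expressions into the firm nonexpansiveness inequality $\langle g_{k+1}-g_k,y_{k+1}-y_k\rangle\ge\|g_{k+1}-g_k\|^2$. This yields

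$$\frac{\langle g_{k+1},v_{k+1}\rangle-(k+1)\|g_{k+1}\|^2}{k+1}\ge\frac{\langle g_k,v_k\rangle-k\|g_k\|^2}{k+2},$$

which is the usual Lyapunov inequality for (21); see [15]. Since $v_0=0$, we conclude that

$$\langle g_k,v_k\rangle\ge k\|g_k\|^2,\qquad\|g_k\|\le\|g_0\|,\qquad\|v_k-kg_k\|^2\le k^2\big(\|g_0\|^2-\|g_k\|^2\big).\tag{22}$$

While a stage is running, all residuals observed so far are at least $\|g_0\|/(1+\delta)$, and the next one is at most $\|g_0\|$. This proves the first assertion. The second follows because (21) gives $\|y_k-x^*\|\le\|y_0-x^*\|$ by induction.

(ii) Let $x^*$ be the solution nearest to $x^0$, and put $r=r_N\le r_1\le R$. We may assume $r>0$ and $N\ge2$. Truncate the run after $N$ queries.

Consider a stage with $\ell\ge1$ new queries, and put $k=\ell-1$ and $g=\|g_k\|$. Then $\|g_0\|\le(1+\delta)g$. From (22) and $\langle g_k,y_k-x^*\rangle\ge g^2$, the nonnegative number $A=\|y_0-x^*\|^2-\|y_k-x^*\|^2$ satisfies

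$$A=\|v_k\|^2+2\langle v_k,y_k-x^*\rangle\ge k(k+2)g^2-2k\sqrt{3\delta}\,gR .$$

Also $\|y_0-Uy_k\|\ge(k+2)g$ by (22). Expanding the convex combination (21) therefore gives

$$\Delta:=\|y_0-x^*\|^2-\|y_\ell-x^*\|^2\ge\frac{k+1}{k+2}A+\ell g^2 .$$

Thus $\Delta\ge\ell g^2$ and $\Delta\ge\ell^2g^2-2\sqrt{3\delta}\,\ell gR$. As $g\ge\|g_0\|/2$, these inequalities imply

$$\ell\le\frac{4\Delta}{\|g_0\|^2},\qquad\ell\le\frac{2\sqrt\Delta+4\sqrt{3\delta}\,R}{\|g_0\|}.\tag{23}$$

Over all stages, $\sum\ell=N-1$ and $\sum\Delta\le R^2$. Every anchor residual is at least $r$. The first inequality in (23), together with $r\le R$, gives $Nr^2\le5R^2$.

If $\delta>0$, successive anchor residuals fall by a factor of at least $1+\delta$. Hence

$$\sum\|g_0\|^{-1}\le\frac2{\delta r},\qquad\sum\|g_0\|^{-2}\le\frac2{\delta r^2}.$$

The second inequality in (23) and the Cauchy–Schwarz inequality now give

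$$N-1\le\frac{(2\sqrt2+8\sqrt3)R}{\sqrt\delta\,r},$$

and so $\sqrt\delta\,Nr\le18R$. Combining the two estimates yields $(N+\delta N^2)r^2\le329R^2<19^2R^2$. □

**Corollary 2** (Optimal order under a constant tolerance). *Let $n\ge N\ge2$ and $0\le\delta\le1$. Among methods with tolerances $\delta_k\equiv\delta$, the optimal worst-case value of $r_N/R$ lies between*

$$\frac1{73\sqrt{N+\delta N^2}}\qquad\text{and}\qquad\frac{19}{\sqrt{N+\delta N^2}}.$$

*The same holds under the stronger requirement $r_{k+1}\le(1+\delta)\min_{i\le k}r_i$.*

*Proof.* Apply Theorem 3, where $\Gamma\le1+\delta N$, and Theorem 4. □

## 5. Concluding remarks

The results give a worst-case answer to the question of Mu and Peng for methods that keep the residual monotone, in dimension at least three. Choosing their extrapolation parameters adaptively in $[0,1]$ gains nothing. Using the whole history saves a factor of four in evaluations asymptotically, and no more. In high dimension, the order $1/N$ requires tolerances whose average stays bounded away from zero.

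The lower bounds count every resolvent evaluation. They are therefore consistent with safeguarded methods that report only their best point, and they show that such methods must sometimes evaluate worse points in order to accelerate. Algorithm A serves to identify the sharp constant: it depends on the horizon, and we make no claim about its practical speed. We have not determined the exact value of $\mathcal R_N$ for finite $N$, or the optimal rate in dimension two.
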